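# How Tight Is the Decomposition Bound for Atomic Norms? An Inverse Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian width of an atomic norm ball is often bounded by splitting the atoms into simple sets and applying a union-type inequality, sometimes more than once. We determine how much this method loses for sign-invariant norms on $\mathbb R^p$. We allow any cover of the ball by the convex hull of the pieces, and require the final pieces to be Euclidean balls on coordinate subspaces. For each fixed number $d$ of nested applications, the worst-case ratio of the best bound to the true width is $(1+o(1))\sqrt{2\pi\log\alpha_d(p)}$. Here $\alpha_d(p)=\lceil p/2\rceil,\ \lceil\log_2p\rceil,\ \log^*p,\dots$ is the inverse Ackermann hierarchy. In the worst case, a sufficiently large constant ratio is first reached at depth $\alpha(p)-O(1)$, where $\alpha$ is the inverse Ackermann function. The lower bounds come from explicit norms, and persist when the final pieces are arbitrary sums of ellipsoids and each step is recentered. For norms that are also permutation-invariant, one application with polynomially many pieces is tight up to a constant.

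## 1 Introduction

A standard way to estimate a structured vector $\theta^*\in\mathbb R^p$ from observations $y=X\theta^*+\omega$ is to regularize with a norm $R$. For Gaussian designs, guarantees for Lasso-type and Dantzig-type estimators are expressed through the *Gaussian width*
$$w(K)=\mathbb E\sup_{x\in K}\langle x,g\rangle,\qquad g\sim N(0,I_p),$$
of sets associated with $R$ [6, 7, 10]. In particular, the width of the unit ball $\Omega=\{x:R(x)\le1\}$ sets the tuning parameter and is a factor in the error bound.

Chen and Banerjee [8] studied these geometric measures for *sign-invariant* norms, whose value depends only on the absolute values of the entries. They bound $w(\Omega)$ with an inequality of Maurer, Pontil and Romera-Paredes [11]:
$$w\Big(\bigcup_{m=1}^MK_m\Big)\le\max_mw(K_m)+2\sup_{x\in\cup_mK_m}\|x\|_2\,\sqrt{\log M}.\tag{1}$$
They apply it once for the $L_1$ and $k$-support norms, and twice for the ordered weighted $L_1$ (OWL) norm. Their final pieces are points and Euclidean balls on coordinate subspaces. They give lower bounds for their other two measures, but leave the tightness of this method open, since the result depends on the decomposition.

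Two earlier lines of work bear on this question. Talagrand's majorizing measure theorem [14] places a symmetric set $K$ in the closed convex hull of points $x_1,x_2,\dots$ with $\|x_i\|_2=O(w(K)/\sqrt{\log(i+1)})$. Thus a union bound that weights each point separately is tight, although the points need not respect the coordinates. For positive processes, Park and Pham [13] proved Talagrand's conjecture that large suprema have a small family of coordinatewise witnesses. Bednorz, Martynek and Meller simplified the proof [4] and extended it to positive canonical processes [5]. These results do not give the loss of (1), which charges every piece for the largest radius.

In this paper we find that loss, including its leading constant, at every fixed depth of nesting. For the best decomposition of the worst sign-invariant norm, the ratio of the bound to $w(\Omega)$ is asymptotically as follows.

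| Nested applications | $1$ | $2$ | $3$ | fixed $d$ | $\alpha(p)$ |
|---|---|---|---|---|---|
| Ratio | $\sqrt{2\pi\log p}$ | $\sqrt{2\pi\log\log p}$ | $\sqrt{2\pi\log\log^*p}$ | $\sqrt{2\pi\log\alpha_d(p)}$ | $O(1)$ |

So the method can always be made tight up to a constant, but no fixed depth suffices. The upper bounds use only coordinate balls as final pieces. They start from a covering lemma that we obtain by adapting the argument of [13, 4]. The lower bounds allow far more general pieces. Their main step shows that a block of atoms built from a Reed–Solomon code forces every cheap decomposition to apply (1) at roughly the radius of that block. Inverse Ackermann trade-offs are familiar from range queries and interval chains [15, 1], and our grouping of scales follows the recursion used there. We are not aware of an earlier occurrence in bounds for Gaussian widths.

Section 2 defines the nested bounds. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats permutation-invariant norms and tangent cones, and Section 6 concludes. Three proofs are given in the supplementary material.

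## 2 Background

Throughout, $p\ge2$, $\log$ is the natural logarithm, and sets whose width is taken are bounded and nonempty. We write $\rho(K)=\sup_{x\in K}\|x\|_2$, and $\operatorname{rad}(K)$ for the radius of the smallest closed ball containing $K$. The vector $x_G$ agrees with $x$ on $G\subseteq[p]$ and vanishes elsewhere. A *coordinate ball* is a set $r\mathbb B^G$, where $\mathbb B^G=\{x:x=x_G,\ \|x\|_2\le1\}$. Its width is at most $r\sqrt{|G|}$.

We use the following form of (1).

**Lemma 1** *If $M\ge1$ and $K\subseteq\operatorname{conv}(U)$ with $U=K_1\cup\dots\cup K_M$, then $w(K)\le w(U)\le\max_mw(K_m)+2\operatorname{rad}(U)\sqrt{\log M}$.*

*Proof:* Widths are unchanged by convex hulls and translations, so assume $\rho(U)=\operatorname{rad}(U)$. Each function $g\mapsto\sup_{x\in K_m}\langle x,g\rangle$ is $\operatorname{rad}(U)$-Lipschitz, hence sub-Gaussian about its mean with that parameter. The expected maximum of the $M$ deviations is at most $\operatorname{rad}(U)\sqrt{2\log M}$. ∎

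**Nested bounds.** Some restriction on the final pieces is needed, as otherwise $\Omega$ could be its own piece. Let $B_0(K)$ be the least width of a coordinate ball containing $K$. For $d\ge1$, let
$$B_d(K)=\inf\Big\{\max_mB_{d-1}(K_m)+2\rho\Big(\bigcup_mK_m\Big)\sqrt{\log M}\ :\ M\ge1,\ K\subseteq\operatorname{conv}\bigcup_{m=1}^MK_m\Big\}.\tag{2}$$
This is the best bound that $d$ nested applications of (1) give from coordinate balls.

For lower bounds we use a more generous quantity $\underline B_d$. Let $\underline B_0(K)$ be the infimum of $w(E)$ over all $E\supseteq K$ that are finite Minkowski sums of ellipsoids. The ellipsoids may be degenerate and have any center and orientation, so points, balls in subspaces, boxes and zonotopes are allowed. Define $\underline B_d$ by (2), with $\underline B_{d-1}$ in place of $B_{d-1}$ and $\operatorname{rad}$ in place of $\rho$. Both quantities are monotone in $K$ and nonincreasing in $d$. By Lemma 1,
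$$w(K)\le\underline B_d(K)\le B_d(K).$$

**The Ackermann hierarchy.** Write $f^{(n)}$ for the $n$-fold iterate of $f$. For positive integers $n$, set
$$A_1(n)=2n,\qquad A_{d+1}(n)=A_d^{(n)}(1),$$
$$\alpha_d(p)=\min\{n\ge1:A_d(n)\ge p\},\qquad\alpha(p)=\min\{d:\alpha_d(p)\le3\}.$$
Then $A_2(n)=2^n$ and $\alpha_3=\log^*$. The numbers $A_d(n)$ are increasing in $n$ and nondecreasing in $d$, with $A_d(1)=2$ and $A_d(2)=4$. Since $n\le A_d^{(n)}(1)$,
$$A_d^{(m)}(n)\le A_{d+1}(m+n).\tag{3}$$

**Sign-invariant norms.** The dual $R^*$ of a sign-invariant norm is sign-invariant and nondecreasing in each $|x_i|$. As $w(\Omega)=\mathbb ER^*(|g|)$, Jensen's inequality gives
$$\rho(\Omega)\le\sup_{x\in\Omega}\|x\|_1=R^*(\mathbf 1)\le\sqrt{\pi/2}\,w(\Omega).\tag{4}$$

## 3 General Upper Bounds for Sign-Invariant Norms

In this section $\Omega$ is the unit ball of an arbitrary sign-invariant norm. We cover it by coordinate balls, sort the balls by radius, and then merge the resulting classes.

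### 3.1 Covering by coordinate balls

**Lemma 2** *There are a family $\mathcal G$ of nonempty subsets of $[p]$ and integers $n_G\ge|G|$ such that*
$$\sum_{G\in\mathcal G}e^{-6n_G}\le1\qquad\text{and}\qquad\Omega\subseteq\operatorname{conv}\bigcup_{G\in\mathcal G}\frac{6\,w(\Omega)}{\sqrt{n_G}}\,\mathbb B^G.$$

This is a Euclidean form of the small-cover theorems in [13, 4, 5], and the idea of its proof is theirs. A self-contained proof with these constants is in the supplementary material.

**Remark:** Let $R_{\mathcal G}$ be the latent group Lasso norm [12] with dual $\max_G\|x_G\|_2/\sqrt{n_G}$, and let $\Omega_{\mathcal G}$ be its unit ball. For $u\ge\sqrt{12}$, Gaussian concentration gives
$$\mathbb P\big(R_{\mathcal G}^*(g)>1+u\big)\le\sum_Ge^{-u^2n_G/2}\le e^{-(u^2-12)/2}.$$
Integrating yields $w(\Omega_{\mathcal G})\le5$. Hence $R_{\mathcal G}(\theta)\,w(\Omega_{\mathcal G})\le30\,R(\theta)\,w(\Omega)$ for all $\theta$. In particular, a union bound with individual weights needs no nesting. The hierarchy below is a property of the unweighted inequality (1).

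### 3.2 Sorting the balls by scale

To obtain the exact leading constant, the cover must have radius close to the bound in (4).

**Lemma 3** *For each $\varepsilon\in(0,1]$ there is $C=C(\varepsilon)$ with the following property. If $w(\Omega)=1$, there are sets $D_0,\dots,D_{\alpha_2(p)}$ with $\Omega\subseteq\operatorname{conv}\bigcup_jD_j$ and*
$$B_1(D_j)\le C,\qquad\rho(D_j)\le\min\big\{(1+\varepsilon)\sqrt{\pi/2},\ C2^{-j/2}\big\}.$$

*Proof:* Take the cover from Lemma 2, and put $\kappa=1+1/\varepsilon$ and $n_*=36\kappa^2$. Let $S$ be the union of the groups with $n_G<n_*$. Then $|S|\le n_*e^{6n_*}$. Write $x\in\Omega$ as the convex combination
$$x=\frac1{1+\varepsilon}\,(1+\varepsilon)x_S+\frac{\varepsilon}{1+\varepsilon}\,\kappa x_{S^c}.$$
By (4), $(1+\varepsilon)x_S$ lies in $D_0=(1+\varepsilon)\sqrt{\pi/2}\,\mathbb B^S$, whose width is bounded in terms of $\varepsilon$.

Projecting the cover onto $S^c$ shows that $\kappa x_{S^c}$ lies in the convex hull of $0$ and the balls $6\kappa n_G^{-1/2}\mathbb B^G$ with $n_G\ge n_*$. Each of these has radius at most $1$ and width at most $6\kappa$.

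For $1\le j<\alpha_2(p)$, let $D_j$ be the union of those balls with $2^j\le n_G<2^{j+1}$, or $\{0\}$ if there are none. There are at most $\exp(12\cdot2^j)$ of them, with radii at most $6\kappa2^{-j/2}$. Therefore $B_1(D_j)\le6\kappa+12\sqrt{12}\,\kappa$.

For $j=\alpha_2(p)$, all remaining balls lie in $D_j=\min\{1,6\kappa2^{-j/2}\}\mathbb B^{[p]}$. Its width is at most $6\kappa$ because $2^j\ge p$. ∎

### 3.3 Merging the scales

**Theorem 4** *For each $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that, for all $p\ge2$, all $d\ge1$ and every sign-invariant norm on $\mathbb R^p$,*
$$B_d(\Omega)\le\Big(C_\varepsilon+(1+\varepsilon)\sqrt{2\pi\log\alpha_d(p)}\Big)\,w(\Omega).\tag{5}$$
*In particular, $B_{\alpha(p)}(\Omega)\le C_0\,w(\Omega)$ for an absolute constant $C_0$.*

*Proof:* Normalize $w(\Omega)=1$. By (4), $\Omega$ lies in the convex hull of the $p$ segments $\sqrt{\pi/2}\,\mathbb B^{\{i\}}$, each of width $1$. Thus $B_1(\Omega)\le1+\sqrt{2\pi\log p}$, which settles $d=1$. For $d=2$, apply (2) to the $\alpha_2(p)+1$ sets of Lemma 3.

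Now let $d\ge3$. Put $D_j=\{0\}$ for $j>\alpha_2(p)$, and write $D[x,y)=\bigcup_{x\le j<y}D_j$. The function $\phi(x)=2C\sqrt{x2^{-x}}$ is nonincreasing on the positive integers. We claim that
$$B_h\big(D[x,A_h(x))\big)\le C+(h-1)\phi(x)\qquad(h\ge2,\ x\ge1).\tag{6}$$
For $h=2$, the set is a union of at most $2^x$ sets $D_j$, each with $\rho(D_j)\le C2^{-x/2}$. So (6) follows from (2). For the inductive step, note that $A_{h+1}(x)\le A_h^{(x)}(x)$. Hence $D[x,A_{h+1}(x))$ is covered by $x$ sets of the form $D[x',A_h(x'))$ with $x'\ge x$. Merging them adds at most $2C2^{-x/2}\sqrt{\log x}\le\phi(x)$, which proves (6).

Let $n=\alpha_d(p)$, $x_0=d-2$ and $x_{i+1}=A_{d-1}(x_i)$. Then $x_n\ge A_d(n)\ge p>\alpha_2(p)$. So the $n+1$ sets $D[0,x_0),D[x_0,x_1),\dots,D[x_{n-1},x_n)$ contain all the sets of Lemma 3. By (6),
$$B_{d-1}\big(D[x_i,x_{i+1})\big)\le C+(d-2)\phi(d-2)\le5C.$$
For the first set, split off $D_0$, then $D_1$, and so on, using $d-3$ applications with $M=2$. This gives
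$$B_{d-1}\big(D[0,x_0)\big)\le C+2C\sqrt{\log2}\sum_{j\ge0}2^{-j/2}\le7C.$$
One more application yields $B_d(\Omega)\le7C+(1+\varepsilon)\sqrt{2\pi\log(n+1)}$, which implies (5). ∎

## 4 Tightness of the Upper Bounds

We now construct norms for which Theorem 4 is sharp, even for $\underline B_d$.

**Code blocks.** Let $1\le t\le k\le q$, with $q$ a power of two, and fix distinct $\xi_1,\dots,\xi_k\in\mathbb F_q$. Index $kq$ coordinates by $[k]\times\mathbb F_q$. Each polynomial $f$ over $\mathbb F_q$ of degree less than $t$ defines a group $G_f=\{(i,f(\xi_i)):i\in[k]\}$. Let
$$\mathcal A(k,q,t)=\bigcup_f\big\{x:\ x=x_{G_f},\ |x_i|=1/k\text{ for all }i\in G_f\big\}.$$
The values of a uniformly random $f$ at any $t$ points are independent and uniform. Hence
$$\mathbb P(I\subseteq G_f)\le q^{-|I|}\qquad\text{whenever }|I|\le t.\tag{7}$$

**The multiscale norm.** Let $p\ge2^{17}$, $T\ge1$ and $J=\lfloor(\log_2p-1)/4\rfloor$. For $4\le j\le J$, let $\mathcal A_j$ be the block with
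$$k=2^j,\qquad q=k^3,\qquad t=\lfloor k/(3j)\rfloor.$$
It uses $16^j$ coordinates, so the blocks fit on disjoint subsets of $\{2,\dots,p\}$. Define
$$\Omega_T=\operatorname{conv}\Big(\{\pm Te_1\}\cup\{\pm e_i/p:i\in[p]\}\cup\bigcup_{j=4}^J\mathcal A_j\Big).$$
This is the unit ball of a sign-invariant norm.

Block $j$ has at most $2^kq^t\le4^k$ atoms, each of length $k^{-1/2}$. For $u\ge2$, the probability that $\langle x,g\rangle>u$ for some atom of some block is at most $\sum_{k\ge16}(4e^{-u^2/2})^k\le e^{-u^2/2}$. So the union of the blocks has width at most $3$. Width is subadditive under unions of symmetric sets, which gives
$$w(\Omega_T)\le T\sqrt{2/\pi}+4.\tag{8}$$

**Two elementary estimates.** Let $o(K)$ be the vector with entries $o_i(K)=\sup_{x,x'\in K}|x_i-x_i'|$. For every set $K$ and every sum of ellipsoids $E$,
$$\operatorname{rad}(K)\le\operatorname{diam}(K)\le\sqrt{2\pi}\,w(K),\qquad\|o(E)\|_2\le\sqrt{2\pi}\,w(E).\tag{9}$$
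The diameter bound follows by considering two-point subsets. An ellipsoid with vector of semi-axes $\sigma\neq0$ has $\|o(E)\|_2=2\|\sigma\|_2$, and
$$w(E)=\mathbb E\Big(\sum_i\sigma_i^2g_i^2\Big)^{1/2}\ge\mathbb E\sum_i\frac{\sigma_i^2|g_i|}{\|\sigma\|_2}=\sqrt{2/\pi}\,\|\sigma\|_2.$$
Both $o$ and $w$ are additive under Minkowski sums, so (9) follows.

**Decomposition trees.** Suppose $\underline B_d(\Omega_T)<L$, where $d\ge2$ and $L\ge1$. Unfolding the recursion gives a finite rooted tree with all leaves at depth $d$. Each node $v$ carries a set $K_v$, and the root carries $\Omega_T$. Each leaf set lies in a sum of ellipsoids of width at most $L$.

For an internal node $v$, let $M_v$ be its number of children, $U_v$ the union of their sets, and $r_v=\operatorname{rad}(U_v)$. Then
$$K_v\subseteq\operatorname{conv}(U_v),\qquad2r_v\sqrt{\log M_v}\le L,\qquad r_v\le3L.\tag{10}$$
The last inequality follows from (9), since $w(U_v)\le L$ by Lemma 1.

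The radii need not decrease along a path, because sets can be enlarged. We therefore let $\bar r_v$ be the minimum of $r_u$ over $v$ and its ancestors, and give each internal node the *label*
$$\ell_v=\lceil\log_2\bar r_v^{-2}\rceil\in\mathbb Z\cup\{\infty\}.$$
Labels are nondecreasing away from the root, and $\log M_v\le L^22^{\ell_v}/4$. Since $\pm Te_1\in\Omega_T$, the root has radius at least $T$. So its label is at most $0$, and its number $M$ of children satisfies
$$M\le\exp\big(L^2/(4T^2)\big).\tag{11}$$

Put $j_0=\lceil100^dL^2\rceil$. The next lemma shows that the tree cannot skip any block from $j_0$ on.

**Lemma 5** *For every integer $j\in[j_0,J]$, some internal node satisfies $|\ell_v-j|\le\log_2(6j)$.*

*Proof:* Let $k,q,t$ be the parameters of $\mathcal A_j$, and put $\tau_h=6^{h-d}$ for $0\le h\le d$. Since $t\ge k/(6j)$ and $8\cdot36^d\le6j$, it suffices to find an internal node with
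$$\frac{\tau_0}{2\sqrt k}\le\bar r_v\le\frac1{\sqrt t}.$$
Suppose there is none. Call an internal node *large* if $\bar r_v>t^{-1/2}$. Call a node *relevant* if all its strict ancestors are large. Define
$$F_v(G)=\sup_{x,x'\in K_v}\|(x-x')_G\|_1,\qquad s_h=1+t\sum_{i<h}\tau_i^2,$$
$$\zeta=\exp\Big(-2-\frac{L^2}{4\tau_0^2}\Big),\qquad\nu_h=\frac{\tau_0^2}{9L^2k^2}\,\zeta^h.$$

We prove by induction on $h$ that every relevant node $v$ at depth $d-h$ has a family $\mathcal W_v$ of nonempty subsets of $[p]$ such that:

- (a) every member has at most $s_h$ elements;
- (b) $\sum_{I\in\mathcal W_v}\nu_h^{|I|}\le1$;
- (c) every $G$ with $|G|\le k$ and $F_v(G)>\tau_h$ contains a member.

*Leaves.* Take the singletons $\{i\}$ with $o_i(K_v)>\tau_0/k$. By (9) there are at most $9L^2k^2/\tau_0^2=1/\nu_0$ of them. Property (c) holds because $F_v(G)\le\sum_{i\in G}o_i(K_v)$.

*Internal nodes that are not large.* Here $r_v=\bar r_v<\tau_0/(2\sqrt k)$. Thus $F_v(G)\le2r_v\sqrt k<\tau_0$ whenever $|G|\le k$, and the empty family works.

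*Large nodes.* Write $\tau=\tau_{h-1}$, and let $c$ be the center of the smallest ball containing $U_v$. For each child $u$, choose $z_u\in K_u$ and put $\Phi_u(G)=\sup_{x\in K_u}\|(x-c)_G\|_1$. Then
$$F_v(G)\le2\max_u\Phi_u(G),\qquad\Phi_u(G)\le F_u(G)+\|(z_u-c)_G\|_1,$$
$$\Phi_u(G\setminus I)\ge\Phi_u(G)-r_v\sqrt{|I|}.\tag{12}$$
Let $\mathcal V_u$ consist of $\mathcal W_u$ and the singletons $\{i\}$ with $|(z_u-c)_i|>\tau_0/k$. Since $\|z_u-c\|_2\le3L$, we have $\sum_{I\in\mathcal V_u}\nu_{h-1}^{|I|}\le2$. Every $G$ with $|G|\le k$ and $\Phi_u(G)>2\tau$ contains a member of $\mathcal V_u$.

Put $m=\tau^2/r_v^2$, which is less than $t\tau^2$. Let $\mathcal W_v$ consist of all sets $I$ with $m<|I|\le m+s_{h-1}$ that are disjoint unions of members of a single family $\mathcal V_u$. Then (a) holds.

For (c), suppose $|G|\le k$ and $F_v(G)>\tau_h=6\tau$. Some child has $\Phi_u(G)>3\tau$. Remove members of $\mathcal V_u$ from $G$ one at a time. As long as at most $m$ elements have been removed, (12) shows that the remainder has $\Phi_u>2\tau$, so another member can be removed. When the removed set first exceeds $m$ elements, it belongs to $\mathcal W_v$.

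For (b), the sum of $\nu_{h-1}^{|I|}$ over all disjoint unions from $\mathcal V_u$ is at most
$$\prod_{I\in\mathcal V_u}\big(1+\nu_{h-1}^{|I|}\big)\le e^2.$$
Each $I\in\mathcal W_v$ has $|I|\ge\max\{1,m\}$, so (10) gives
$$\zeta^{|I|}\le\exp\Big(-2-\frac{L^2}{4r_v^2}\Big)\le\frac{e^{-2}}{M_v}.$$
Summing over the $M_v$ children proves (b) and completes the induction.

At the root, $F_v(G_f)\ge2>\tau_d$ for every $f$, because $\pm\mathbf 1_{G_f}/k\in\Omega_T$. Also $s_d\le1+t/35\le t$. So (a), (c) and (7) give
$$1\le\sum_{I\in\mathcal W_{\rm root}}q^{-|I|}.$$
On the other hand, $j\ge100^dL^2$ implies
$$\log(q\nu_d)=j\log2-d\log36-\log(9L^2)-2d-\tfrac14d\,36^dL^2>0.$$
By (b), the same sum is then at most $1/(q\nu_d)<1$, a contradiction. ∎

A shallow tree can visit all these scales only if its root has many children.

**Lemma 6** *The number $M$ of children of the root satisfies*
$$J-j_0+1\le(M+1)\big(2\log_2(6J)+1\big)\quad\text{if }d=2,$$
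$$\alpha_d(p)\le4M+j_0+6\quad\text{if }d\ge3.$$

The proof is a counting argument, given in the supplementary material. We can now state the main result.

**Theorem 7** *Let $\Lambda_d(p)$ and $\underline\Lambda_d(p)$ be the suprema of $B_d(\Omega)/w(\Omega)$ and $\underline B_d(\Omega)/w(\Omega)$ over sign-invariant norms on $\mathbb R^p$.*

*(i) For every fixed $d\ge1$, as $p\to\infty$, both $\Lambda_d(p)$ and $\underline\Lambda_d(p)$ equal*
$$(1+o(1))\sqrt{2\pi\log\alpha_d(p)}.$$

*(ii) We have $\Lambda_{\alpha(p)}(p)\le C_0$. Conversely, for every $Q\ge1$ there is $c_Q$ such that $\underline\Lambda_d(p)\le Q$ implies $d\ge\alpha(p)-c_Q$.*

*Proof:* The upper bounds follow from Theorem 4, so we prove the lower bounds.

*Part (i), $d\ge2$.* Fix $T\ge1$ and $\varepsilon\in(0,1)$, and put $L=2T\sqrt{(1-\varepsilon)\log\alpha_d(p)}$. Suppose $\underline B_d(\Omega_T)<L$. Then (11) gives $M\le\alpha_d(p)^{1-\varepsilon}$, while $j_0=O(\log\alpha_d(p))$. For large $p$ this contradicts Lemma 6; for $d=2$ we use $J\sim\alpha_2(p)/4$. By (8),
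$$\liminf_{p\to\infty}\frac{\underline\Lambda_d(p)}{\sqrt{\log\alpha_d(p)}}\ge\frac{2T\sqrt{1-\varepsilon}}{T\sqrt{2/\pi}+4}.$$
Let $T\to\infty$ and $\varepsilon\to0$.

*Part (i), $d=1$.* Put $\eta=1/\log p$, $t=\lceil\log^2p\rceil$ and $k=\lceil\log^4p\rceil$. Let $q$ be the largest power of two not exceeding $p/k$. For large $p$, define
$$\Omega=\operatorname{conv}\big(\mathcal A(k,q,t)\cup\{\pm\eta e_i:i\in[p]\}\big).$$
The block is the union of the vertex sets of $q^t$ cubes, each of width $\sqrt{2/\pi}$. By Lemma 1,
$$w(\Omega)\le\sqrt{2/\pi}+2\sqrt{t\log q/k}+2\eta\sqrt{\log2p}=\sqrt{2/\pi}+o(1).$$
It remains to show that $\underline B_1(\Omega)\ge(2-o(1))\sqrt{\log p}$.

Consider a cover $K_1,\dots,K_M$ whose value is less than $L=2\sqrt{\log p}$. Let $c$ and $r$ be the center and radius of the smallest ball containing its union. Then $\eta\le r\le3L$. By (9), the vector with entries $\sup_{x\in K_m}|x_i-c_i|$ has length at most $3L+r\le6L$. So the set $H_m$ of coordinates where it exceeds $\eta/k$ has at most $H=36L^2k^2/\eta^2=p^{o(1)}$ elements.

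For every $f$, one of the two vectors $x=\pm\mathbf 1_{G_f}/k$ has $\|(x-c)_{G_f}\|_1\ge1$. By convexity, the same holds for a point of some $K_m$. Splitting $G_f$ according to $H_m$ gives
$$1\le\eta+r\sqrt{|G_f\cap H_m|}.$$
Thus $|G_f\cap H_m|\ge n$, where $n=\lceil(1-\eta)^2/r^2\rceil\le t$. By (7), $1\le M(H/q)^n$. The value of the cover is therefore at least
$$2r\sqrt{\log M}\ge2(1-\eta)\sqrt{\log(q/H)}=(2-o(1))\sqrt{\log p}.$$

*Part (ii).* By enlarging $c_Q$, we may assume $p\ge2^{17}$ and $d\ge3$. Take $T=1$ and $L=5Q+1$. By (8), $\underline B_d(\Omega_1)<L$. Lemma 6 and (11) give $\alpha_d(p)\le C_Q100^d$, where $C_Q$ depends only on $Q$.

For $h\ge3$ we have
$$A_{h+1}(3)=A_h(4)=A_{h-1}(A_h(3))\ge2^{A_h(3)}.$$
So there is an integer $c\ge1$, depending only on $Q$, with $A_{d+c}(3)\ge C_Q100^d$ for all $d\ge3$. Then
$$A_{d+c+1}(3)=A_{d+c-1}\big(A_{d+c}(3)\big)\ge A_d(\alpha_d(p))\ge p.$$
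Hence $\alpha(p)\le d+c+1$. ∎

**Remark:** The lower bounds use only one property of the final pieces, namely $\|o(E)\|_2\le3w(E)$. They therefore hold for any class of "simple" sets with this property, even when their widths are evaluated exactly.

## 5 Application to Permutation-Invariant Norms and Tangent Cones

The $L_1$, OWL and $k$-support [3] norms are all invariant under permutations of the coordinates. For such norms the hierarchy collapses, and one explicit family of groups serves all of them. Let $\gamma_i=\sqrt{\log(ep/i)}$ for $i\in[p]$.

**Theorem 8** *There is an explicit family $\mathcal G_p$ of at most $(ep)^8$ groups, each of size at most $\lceil\log(ep)\rceil$, such that every sign- and permutation-invariant norm on $\mathbb R^p$ satisfies*
$$\Omega\subseteq\operatorname{conv}\bigcup_{G\in\mathcal G_p}\frac{R^*(\gamma)}{\sqrt{\log(ep)}}\,\mathbb B^G,\qquad w(\Omega)\le B_1(\Omega)\le8R^*(\gamma)\le C_1w(\Omega),$$
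*where $C_1$ is an absolute constant.*

The proof is in the supplementary material. The comparison of $w(\Omega)$ with $R^*(\gamma)$ is a standard consequence of estimates for Gaussian order statistics. What the theorem adds is that one application of (1), with polynomially many pieces, attains it.

**Example 1 (OWL norm):** For nonzero weights $\beta_1\ge\dots\ge\beta_p\ge0$,
$$R^*(\gamma)=\max_i\frac{\gamma_1+\dots+\gamma_i}{\beta_1+\dots+\beta_i}.$$
The two-step bound in [8] is $O(\sqrt{\log p}/\bar\beta)$, where $\bar\beta$ is the average weight. For $\beta=\gamma$ that bound has order $\sqrt{\log p}$. One application with $\mathcal G_p$ gives the bound $8$, in agreement with the known order of this width [9].

**Example 2 ($k$-support norm):** Here $R^*(\gamma)=(\gamma_1^2+\dots+\gamma_k^2)^{1/2}$, which has order $\sqrt{k\log(ep/k)}$. This recovers the bound in [7, 8] with polynomially many pieces in place of $\binom pk$.

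The decomposition method also captures the second geometric measure of [8]. Let $\mathcal T$ be the closure of $\operatorname{cone}\{u:R(\theta^*+u)\le R(\theta^*)\}$, and let $\mathcal C=\mathcal T\cap\mathbb S^{p-1}$.

**Corollary 9** *For every sign-invariant norm, every $\theta^*\ne0$ and every $d\ge1$,*
$$w(\mathcal C)\le B_d(\mathcal C)\le C_2\Big(1+\sqrt{\log\alpha_d(p)}\Big)\big(w(\mathcal C)+1\big),$$
*where $C_2$ is an absolute constant.*

*Proof:* Let $S=\operatorname{supp}(\theta^*)$ and $D=\mathbb B^S+\{u_{S^c}:u\in\mathcal T,\ \|u\|_2\le1\}$. The cone $\mathcal T$ is invariant under sign changes outside $S$ and contains a neighborhood of $-\theta^*$. So $D$ is the unit ball of a sign-invariant norm, and $\mathcal C\subseteq D$.

Let $\delta$ be the expected squared length of the projection of $g$ onto $\mathcal T$. Then $\delta\le w(\mathcal C)^2+1$ by [2, Proposition 10.2]. As observed in [8, Lemma 6], $\mathcal T$ contains the orthant generated by the vectors $-\theta_i^*e_i$, so $\delta\ge|S|/2$. Projections do not increase width, hence
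$$w(D)\le\sqrt{|S|}+\sqrt\delta\le3\big(w(\mathcal C)+1\big).$$
Apply Theorem 4 to $D$. ∎

**Remark:** Unlike the cap bound in [8, Theorem 4], this estimate involves no ratio of subgradient entries. It asserts only that a good decomposition exists, whereas their bound can be evaluated from one subgradient.

## 6 Conclusions

For sign-invariant norms, with coordinate balls or sums of ellipsoids as final pieces, the decomposition bound at fixed depth $d$ loses $(1+o(1))\sqrt{2\pi\log\alpha_d(p)}$ in the worst case. It becomes tight up to a constant at inverse Ackermann depth, and already at depth one under permutation invariance. The hard norms and the permutation-invariant cover are explicit. The general cover in Lemma 2 is not, and we leave open whether it can be found efficiently.

# Supplementary Material

## 1 Proof of Lemma 2

We follow the minimum-fragment argument of [13], in the form given in [4], with squared entries as costs. Inequalities between vectors and the maximum $\vee$ are coordinatewise.

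*Proof:* Normalize $w(\Omega)=1$. Let $\mu$ be the law of $\lfloor|g_1|\rfloor$, and let $W\in\mathbb Z_{\ge0}^p$ have law $\mu^{\otimes p}$. For $n\ge1$,
$$\mu(n)\ge\sqrt{2/\pi}\,e^{-(n+1)^2/2}\ge e^{-3n^2}.\tag{S.1}$$
Call $W$ *good* if $R^*(W)\le2$. By Markov's inequality this has probability at least $1/2$.

*Deficient prefixes.* Let $\mathcal U=\{a\in\mathbb Z_{\ge0}^p:R^*(a)>4\}$. For each $a\in\mathcal U$, fix a nonnegative $z\in\Omega$ with $\langle z,a\rangle=R^*(a)$. Fix also an ordering of $\operatorname{supp}(a)$ in which $z_i/a_i$ is nonincreasing. Call a prefix $P$ of this ordering *deficient for $W$* if
$$\sum_{i\in P,\ W_i<a_i}a_i^2>\tfrac12\|a_P\|_2^2.$$
If $W$ is good, then $\sum_{i:W_i\ge a_i}z_ia_i\le R^*(W)<R^*(a)/2$. Consequently
$$\sum_{i\in\operatorname{supp}(a)}\frac{z_i}{a_i}\,a_i^2\Big(\mathbf 1\{W_i<a_i\}-\frac12\Big)>0,$$
and summation by parts shows that a deficient prefix exists. Let $P(a,W)$ be the longest one, and put
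$$I(a,W)=\{i\in P(a,W):W_i<a_i\},\quad m(a,W)=\|a_{P(a,W)}\|_2^2,\quad n(a,W)=\|a_{I(a,W)}\|_2^2.$$
These integers satisfy $1\le n\le m<2n$.

*Fragments.* Given $a\in\mathcal U$ and a good $W$, call $b\in\mathcal U$ *admissible* if $b_{P(b,W)}\le W\vee a$. The vector $a$ itself is admissible. Choose an admissible $b$ that minimizes $(m(b,W),n(b,W))$ lexicographically, and call $f=b_{I(b,W)}$ the *fragment* of $a$. On its support we have $W_i<b_i\le\max\{W_i,a_i\}$, so $f\le a$. Let $\mathcal F(W)$ be the set of fragments of all $a\in\mathcal U$.

For each pair $(W,f)$ with $W$ good and $f\in\mathcal F(W)$, fix vectors $a,b$ that produce it. Its *signature* is
$$(Z,m,n)=\big(W\vee f,\ m(b,W),\ n(b,W)\big).$$

Suppose $(W,f)$ and $(W',f')$ have the same signature, and are produced by $a,b$ and $a',b'$. Put $I=\operatorname{supp}(f)$ and $P'=P(b',W')$. We claim that
$$I\subseteq P'.\tag{S.2}$$
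First, $b'_{P'}\le Z\le W\vee a$. Next, let $P$ be a prefix for $b'$ strictly longer than $P'$, and write
$$\Delta(V)=\sum_{i\in P,\ V_i<b_i'}(b_i')^2.$$
Passing from $W'$ to $Z$ raises exactly the coordinates in $I(b',W')\subseteq P$ to their values in $b'$. So $\Delta(Z)=\Delta(W')-n$. Passing from $Z$ to $W$ changes only coordinates in $I$, where $Z_i=f_i$. Each newly counted coordinate has $b_i'\le f_i$, so $\Delta(W)\le\Delta(Z)+n$. Thus $\Delta(W)\le\Delta(W')$, and $P$ is not deficient for $W$.

It follows that $P(b',W)\subseteq P'$, so $b'$ is admissible for $(a,W)$. Since $\|b'_{P'}\|_2^2=m$, minimality of $m$ forces $P(b',W)=P'$. Every $i\in I(b',W)$ has $W_i<b_i'\le Z_i$, hence $i\in I$ and $b_i'\le f_i$. Minimality of $n$ now forces $I(b',W)=I$. This proves (S.2).

*Counting.* Fix a signature $(Z,m,n)$ and one pair $(W',f')$ that has it. By (S.2), there are at most $2^{|P'|}\le2^m\le4^n$ possible supports $I$. Given $I$, we have $f=Z_I$, and $W$ agrees with $Z$ outside $I$. By (S.1), the total probability of these $W$ is at most
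$$\prod_{i\notin I}\mu(Z_i)\le e^{3n}\mu^{\otimes p}(Z).$$
There are $n$ possible values of $m$ for each $n$. Summing over signatures gives
$$\mathbb E\Big[\mathbf 1\{W\text{ good}\}\sum_{f\in\mathcal F(W)}e^{-6\|f\|_2^2}\Big]\le\sum_{n\ge1}n\,(4e^{-3})^n<\frac12.$$
So some good $W$ has $\sum_{f\in\mathcal F(W)}e^{-6\|f\|_2^2}\le1$. Let $\mathcal G$ be the family of supports of its fragments, and let $n_G$ be the least $\|f\|_2^2$ among those with support $G$. Then $n_G\ge|G|$ and $\sum_Ge^{-6n_G}\le1$.

*The cover.* Suppose $R^*(x)=6$, and put $a=\lfloor|x|\rfloor$. By (4), $R^*(a)\ge6-\sqrt{\pi/2}>4$. Thus $|x|$ dominates a fragment, and $\|x_G\|_2^2\ge n_G$ for some $G\in\mathcal G$. By homogeneity,
$$R^*(x)\le6\max_{G\in\mathcal G}\frac{\|x_G\|_2}{\sqrt{n_G}}\qquad\text{for all }x.$$
This is the asserted inclusion, written in terms of support functions. ∎

## 2 Proof of Lemma 6

*Proof:* If $d=2$, there are $M+1$ internal nodes. Each satisfies the conclusion of Lemma 5 for at most $2\log_2(6J)+1$ values of $j\le J$. This gives the first inequality.

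Let $d\ge3$. For integers $j_0\le x<y\le J$, call the open interval $(x,y)$ *$h$-free* if it contains no label of an internal node at depth at most $h$. We show by induction on $i=1,\dots,d-1$ that
$$(x,y)\text{ is }(d-i)\text{-free}\quad\Longrightarrow\quad y\le A_i^{(4)}(x).\tag{S.3}$$

For $i=1$, the interval contains no label at all. If $y>16x=A_1^{(4)}(x)$, then Lemma 5 with $j=4x$ produces a label in $[2x,6x]$, a contradiction.

Assume (S.3) for some $i\le d-2$, and let $(x,y)$ be $(d-i-1)$-free. Consider a node at depth $d-i$ whose label lies in $(x,y)$. Its strict ancestors have labels less than $y$, and therefore at most $x$. Each has at most $\exp(L^22^x/4)$ children. Since $x\ge j_0\ge dL^2$, the number $N$ of such nodes satisfies
$$N\le\exp(dL^22^x/4)\le2^{4^x}.$$
Their labels divide $(x,y)$ into at most $N+1$ intervals that are $(d-i)$-free. By the induction hypothesis and (3),
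$$y\le A_i^{(4N+4)}(x)\le A_{i+1}(4N+4+x)\le A_{i+1}\big(A_2^{(3)}(x)\big)\le A_{i+1}^{(4)}(x).$$
The third inequality uses $x\ge100$. This proves (S.3).

The root has label at most $0$. If $J>j_0$, the labels of its children divide $(j_0,J)$ into at most $M+1$ intervals that are $1$-free. Using (S.3) with $i=d-1$, we obtain
$$\max\{J,j_0\}\le A_{d-1}^{(4M+4)}(j_0),$$
which also holds trivially if $J\le j_0$. Finally, $p<2^{4J+5}\le A_2^{(2)}(\max\{J,j_0\})$. Therefore
$$p\le A_{d-1}^{(4M+6)}(j_0)\le A_d(4M+6+j_0).\qquad∎$$

## 3 Proof of Theorem 8

*Proof:* Put $\ell=\log(ep)$ and $t_i=\lceil\ell/\gamma_i^2\rceil$. The function $i\log(ep/i)$ is increasing on $[1,p]$, so $i\gamma_i^2\ge\ell$ and $t_i\le i$. Also $t_i\le\lceil\ell\rceil$ and $\ell\le t_i\gamma_i^2\le2\ell$.

For each $i$, partition $[p]$ into $\lfloor i/t_i\rfloor$ intervals whose lengths differ by at most one. Each has length at most $4pt_i/i$. Put into $\mathcal G_p$ every $t_i$-element subset of each interval. One interval contributes at most
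$$(4ep/i)^{t_i}\le\exp(3t_i\gamma_i^2)\le e^{6\ell}$$
groups. Hence $|\mathcal G_p|\le p^2e^{6\ell}\le e^{8\ell}$.

Given $x$, let $|x|^\downarrow$ list its absolute values in decreasing order. Let $b=\max_i|x|_i^\downarrow/\gamma_i$, attained at index $i$. By invariance and monotonicity, $R^*(x)\le bR^*(\gamma)$. One interval of the $i$th partition contains at least $t_i$ of the $i$ largest entries. So some $G\in\mathcal G_p$ has $\|x_G\|_2^2\ge t_ib^2\gamma_i^2\ge b^2\ell$. It follows that
$$R^*(x)\le\frac{R^*(\gamma)}{\sqrt\ell}\max_{G\in\mathcal G_p}\|x_G\|_2,$$
which is the stated inclusion. Applying (2) gives
$$B_1(\Omega)\le(\sqrt2+2\sqrt8)\,R^*(\gamma)\le8R^*(\gamma).$$

It remains to compare $R^*(\gamma)$ with $w(\Omega)$. For $i\le\lceil p/2\rceil$, define $u_i$ by $\mathbb P(|g_1|\ge u_i)=i/p$. Since $i/p\le2/3$, the Gaussian tail estimate gives $u_i\ge c\gamma_i$ for an absolute constant $c>0$. A binomial variable with integer mean $i$ has median $i$, so $\mathbb P(|g|_i^\downarrow\ge u_i)\ge1/2$. Hence $\mathbb E|g|_i^\downarrow\ge c\gamma_i/2$.

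The last $\lfloor p/2\rfloor$ entries of $\gamma$ are dominated, after a permutation, by its first $\lceil p/2\rceil$ entries. The triangle inequality and Jensen's inequality now give
$$R^*(\gamma)\le\frac4c\,R^*\big(\mathbb E|g|^\downarrow\big)\le\frac4c\,w(\Omega).\qquad∎$$
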